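# The Hardest Convex Body for Gaussian Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex body is hardest when its volume is estimated by importance sampling from the best Gaussian distribution. In dimension $k$, the worst relative variance is $((c_\star+o(1))\sqrt k)^k$ with $c_\star=0.4161\ldots$, and the simplex attains this rate. For centrally symmetric bodies the constant is $c_\star/2$, attained by the cross-polytope. In the plane, the triangle and the parallelogram are exact maximizers. The main step is a sharp large deviation inequality: every convex body has a position in which its tails are asymptotically no heavier than those of a simplex of the same volume.

## 1 Introduction

Suppose we want the volume $I=|Q|$ of a convex body $Q\subset\mathbf R^k$, *i.e.*, a compact convex set with nonempty interior. Given independent samples $X_1,\ldots,X_n$ from a Gaussian density $f_\theta$, we can use
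$$
\hat I_n=\frac1n\sum_{i=1}^n\frac{1_Q(X_i)}{f_\theta(X_i)}.
$$
Its mean is $I$ and its variance is $V(\theta)/n$, where
$$
V(\theta)=\int_Q\frac{dx}{f_\theta(x)}-I^2 .
$$

Ryu and Boyd [18] showed that $V$ is convex in the natural parameter $\theta$. They also gave an adaptive method whose per-sample variance tends to the minimum of $V$ over a compact convex parameter set. Their first example is the problem above, with $Q$ a quadrilateral.

What remains after perfect adaptation is $V^\star$, the infimum of $V$ over all Gaussians. We measure it by
$$
M(Q)=1+\frac{V^\star}{I^2}=\inf_\theta\frac1{|Q|^2}\int_Q\frac{dx}{f_\theta(x)}.
$$
Invertible affine maps preserve the Gaussian family, so they leave $M(Q)$ unchanged. Thus $M(Q)$ depends only on the shape of $Q$. Which shape is hardest, and how hard is it?

One way to bound $M(Q)$ is to fit the Gaussian to the smallest ellipsoid containing $Q$. With a theorem of Barthe [3], this gives
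$$
M(Q)^{1/k}\le\left(\sqrt{2\pi/e}+o(1)\right)\sqrt k,\qquad \sqrt{2\pi/e}=1.5203\ldots. \tag{1}
$$
This bound is too large by a factor of about $3.65$ per dimension. Define
$$
\beta=\min_{0<t<1}\frac{-\log(1-t)}{t^2}=2.4554\ldots,\qquad
c_\star=\frac1e\sqrt{\frac\pi\beta}=0.4161\ldots.
$$
We show that
$$
\sup_Q M(Q)^{1/k}=(c_\star+o(1))\sqrt k, \tag{2}
$$
and that the simplex attains this rate.

The proof has two ideas. The first is to fit the ellipsoid to the mass of $Q$ rather than to its boundary. In a cone with apex $v$ and its bulk near the origin, a fraction of about $(1-t)^k$ of the volume lies near $tv$. So when a fraction $(1-t)^k$ of a general body lies near $z$, we call $z/t$ a *virtual vertex*, and we enclose these points instead of $Q$.

The second idea controls the size of this ellipsoid. Virtual vertices can lie well outside $Q$, but the convex hull of polynomially many of them has volume at most $e^{o(k)}|Q|$. We deduce this from the Brunn–Minkowski inequality.

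Throughout, $B$ is the Euclidean unit ball, $X$ is uniform on $Q$, and $G$ is a standard Gaussian vector. We write $h_Q(y)=\max_{x\in Q}x^Ty$ and $\|x\|_Q=\inf\{t>0\mid x\in tQ\}$. *Symmetric* means centrally symmetric. All asymptotic estimates are for $k\to\infty$ and are uniform in $Q$.

## 2 Geometry of the variance

We begin by relating $M(Q)$ to the *outer volume ratio*
$$
\operatorname{ovr}(Q)=\min\left\{(|\mathcal E|/|Q|)^{1/k}\mid \mathcal E\supseteq Q\text{ is an ellipsoid}\right\}.
$$
The smallest ellipsoid around a regular simplex or cross-polytope is its circumscribed ball. By Stirling's formula, the outer volume ratio of a simplex is
$$
\left(1+\mathcal O(k^{-1}\log k)\right)\sqrt{2\pi k/e}, \tag{3}
$$
and that of a cross-polytope is half of (3). These are the largest values among all bodies and among symmetric bodies, respectively [3].

Substituting $t=1-e^{-s}$ in the definition of $\beta$ shows that the minimum is attained at the positive root $s_\star=1.256\ldots$ of $e^s=1+2s$.

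**Theorem 1.** *Every convex body $Q\subset\mathbf R^k$ satisfies*
$$
\left(\frac{\operatorname{ovr}(Q)}{\sqrt{2e\beta}}\right)^k\le M(Q)\le\mathcal O(\sqrt k)\operatorname{ovr}(Q)^k .
$$

*Proof.* The standard Gaussian density is at least $(2\pi e)^{-k/2}$ on $\sqrt kB$. This and Stirling's formula give
$$
|\sqrt kB|\le(2\pi e)^{k/2}\le\mathcal O(\sqrt k)\,|\sqrt kB| .
$$
For the upper bound, assume the smallest ellipsoid around $Q$ is $\sqrt kB$. The standard Gaussian then gives $M(Q)\le(2\pi e)^{k/2}/|Q|$.

For the lower bound, fix a Gaussian $f$ and choose coordinates in which it is standard. Define $a\ge0$ by $\mathbf E\exp(\|X\|_2^2/2)=e^{ak}$, so that
$$
\left(\frac1{|Q|^2}\int_Q\frac{dx}{f(x)}\right)^{1/k}=\frac{\sqrt{2\pi}\,e^a}{|Q|^{1/k}}. \tag{4}
$$
Let $\bar x=\mathbf EX$, $s>0$, and $t=1-e^{-s}$. For $z\in Q$, the set $tz+(1-t)Q$ is contained in $Q$ and has volume $e^{-sk}|Q|$. Jensen's inequality on this set gives
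$$
e^{ak}\ge e^{-sk}\exp\left(\|tz+(1-t)\bar x\|_2^2/2\right).
$$
So $Q$ lies in a ball of radius $\sqrt{2k(a+s)}/t$, and
$$
\operatorname{ovr}(Q)\,|Q|^{1/k}\le\sqrt{2\pi e}\,\frac{\sqrt{2(a+s)}}{t}. \tag{5}
$$
Take $s=s_\star$. Since $s_\star\ge1/2$, we have $a+s\le se^{2a}$. The right side of (5) is therefore at most $\sqrt{2\pi}\,e^a\sqrt{2e\beta}$. Comparing with (4) finishes the proof. $\square$

The easiest bodies are the ellipsoids. Indeed, among sets of a given volume, a centered ball minimizes the integral of $\exp(\|x\|_2^2/2)$. Hence $M(Q)\ge M(B)$, and $M(B)=\mathcal O(\sqrt k)$.

At the other extreme, Theorem 1 gives (1) and the lower bound in (2). It leaves open whether some body with a smaller outer volume ratio than the simplex, but more mass far from its center, is exponentially harder. The next two sections rule this out.

## 3 The construction

We assume $k$ is larger than a universal constant, and set
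$$
\varepsilon=k^{-1/20},\qquad \rho^2=\varepsilon^3k,\qquad r=k^{0.86}.
$$

First we choose coordinates. Rudelson [17] proved that every convex body has an affine image $Q$, with $0$ in its interior, for which
$$
\mathbf E\|G\|_Q\cdot\mathbf Eh_Q(G)\le Ck^{4/3}\log^Ck .
$$
Here and below, $C$ denotes a universal constant. For a symmetric body we can take $Q=-Q$, and the bound improves to $Ck\log k$ by results of Figiel, Tomczak-Jaegermann, and Pisier [15]. After scaling, we may therefore assume
$$
\mathbf E\|G\|_Q=1,\qquad w=\mathbf Eh_Q(G)\le k^{4/3+o(1)} .
$$

Next we cut $Q$ into pieces. Sudakov's inequality [15] states that $Q$ can be covered by at most $\exp(Cw^2/r^2)$ balls of radius $r$ with centers in $Q$. Since $8/3-1.72<0.95$, we obtain
$$
Q\subseteq\bigcup_{i=1}^N(z_i+rB),\qquad z_i\in Q,\qquad N\le e^{\varepsilon k}.
$$
Define $D_i$, $t_i\in[0,1)$, and the virtual vertices $v_i$ by
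$$
D_i=(Q-z_i)\cap rB,\qquad |D_i|=(1-t_i)^k|Q|,\qquad v_i=\frac{z_i}{t_i+5\varepsilon}.
$$

Finally, let $\mathcal E$ be the ellipsoid of least volume that is centered at $0$ and contains
$$
W=\{v_1,\ldots,v_N\}\cup(r/\varepsilon)B .
$$
Our sampling distribution will be a Gaussian whose level sets are multiples of $\mathcal E$.

We will need a crude bound on $W$. For $z\in Q$ we have $w\ge\mathbf E\max(z^TG,0)=\|z\|_2/\sqrt{2\pi}$. It follows that $W\subseteq k^2B$.

## 4 Analysis

To bound the volume of $\mathcal E$, we replace $Q$ by a slightly larger smooth body. Define
$$
F(x)=\min_y\left(\|y\|_Q^2+\frac{\|x-y\|_2^2}{\rho^2}\right),\qquad L=\{x\mid F(x)\le1\},\qquad g=\tfrac12\nabla F .
$$
The following properties are proved in the appendix.

**Lemma 1.** *The function $F$ is convex, continuously differentiable, and positively homogeneous of degree two. Moreover:*

*(a) $F(x+y)\le F(x)+2g(x)^Ty+\|y\|_2^2/\rho^2$ for all $x,y$.*

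*(b) $g(x)^Ty\le1$ for all $x,y\in L$.*

*(c) $L$ is a convex body containing $Q$, and $|L|\le e^{4\varepsilon k}|Q|$.*

Let $Y$ be uniform on $L$. The next lemma says that a set of large volume must extend far in nearly every direction $g(Y)$.

**Lemma 2.** *Let $D\subseteq RB$ be nonempty and compact, with $R>0$, and let $\sigma=(|D|/|L|)^{1/k}$. For every $\tau>0$,*
$$
\mathbf P\big(h_D(g(Y))\le\sigma-\tau\big)\le\exp\left(-\frac{k\rho^2\tau^2}{2R^2}\right).
$$

*Proof.* The set $A=\{x\in L\mid h_D(g(x))\le\sigma-\tau\}$ is compact, and we may assume it is nonempty. For $\eta>0$, put
$$
\xi=\eta(\sigma-\tau)+\frac{\eta^2R^2}{2\rho^2}.
$$
By Lemma 1(a), all $x\in A$ and $y\in D$ satisfy
$$
0\le F(x+\eta y)\le1+2\xi\le(1+\xi)^2 .
$$
So $1+\xi>0$ and $A+\eta D\subseteq(1+\xi)L$. The Brunn–Minkowski inequality now gives
$$
(|A|/|L|)^{1/k}\le1+\xi-\eta\sigma=1-\eta\tau+\frac{\eta^2R^2}{2\rho^2}.
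$$
Choose $\eta=\tau\rho^2/R^2$ and use $1-u\le e^{-u}$. $\square$

We also need a consequence of the theorems of John and Barthe, derived in the appendix.

**Lemma 3.** *Suppose $B$ is the smallest ellipsoid centered at $0$ that contains a compact set $W$. Then there are $u_1,\ldots,u_m\in W$, with $m\le k^2$, such that*
$$
|\operatorname{conv}\{0,u_1,\ldots,u_m\}|\ge\frac1{k!},\qquad
|\operatorname{conv}\{\pm u_1,\ldots,\pm u_m\}|\ge\frac{2^k}{k!}.
$$

We can now state the tail inequality. For comparison, the standard simplex has volume $1/k!$ and the $\ell_1$ unit ball has volume $2^k/k!$. In both, the first coordinate of a uniform point exceeds $t$ in absolute value with probability $(1-t)^k$.

**Theorem 2.** *Let $k$ be sufficiently large and $\delta=12k^{-1/20}$. Every convex body in $\mathbf R^k$ has an affine image $Q$ of volume $1/k!$ such that*
$$
\mathbf P(\|X\|_2>t+\delta)\le e^{\delta k}(1-t)^k,\qquad 0\le t\le1. \tag{6}
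$$
*Every symmetric convex body has an affine image of volume $2^k/k!$ that satisfies (6).*

*Proof.* We use the construction of §3 and apply Lemma 2 three times. We first claim that
$$
\mathbf P\big(g(Y)^Tu>1\big)\le p\quad\text{for every }u\in W, \tag{7}
$$
where
$$
p=\exp\left(-\frac{k\rho^2\varepsilon^2}{2r^2}\right)=\exp(-k^{0.03}/2).
$$
For $u\in(r/\varepsilon)B$, this is Lemma 2 with $D=\{-u\}$, $R=r/\varepsilon$, and $\tau=1$.

For $u=v_i$, take $D=D_i$, $R=r$, and $\tau=\varepsilon$. Lemma 1(c) gives
$$
\sigma\ge(1-t_i)e^{-4\varepsilon}\ge1-t_i-4\varepsilon .
$$
Suppose $g(Y)^Tv_i>1$. Since $z_i+D_i\subseteq L$, Lemma 1(b) gives
$$
h_{D_i}(g(Y))\le1-g(Y)^Tz_i<1-t_i-5\varepsilon\le\sigma-\varepsilon .
$$
This event has probability at most $p$, which proves (7). When $Q=-Q$, the map $g$ is odd and $Y$ is symmetric, so (7) also holds for $u\in-W$.

Next we bound the volume of $\mathcal E$. Apply Lemma 3 after a linear map taking $\mathcal E$ to $B$, and map the resulting points back. We obtain $H=\operatorname{conv}\{0,u_1,\ldots,u_m\}$, with $u_j\in W$, such that
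$$
|\mathcal E|/|B|\le k!\,|H| .
$$
In the symmetric case we take $H=\operatorname{conv}\{\pm u_j\}$ instead, and the right side gains a factor $2^{-k}$. In either case $H\subseteq k^2B$, and a union bound in (7) gives
$$
\mathbf P\big(h_H(g(Y))\le1\big)\ge1-2k^2p .
$$
If $|H|\ge(1+\varepsilon)^k|L|$, then Lemma 2 with $D=H$, $R=k^2$, and $\tau=\varepsilon$ bounds the same probability by $\exp(-k^{-9/4}/2)$. This is impossible for large $k$, because $p$ decays faster than every power of $k$. Hence $|H|\le e^{5\varepsilon k}|Q|$, and
$$
|\mathcal E|/|B|\le e^{5\varepsilon k}\,k!\,|Q|, \tag{8}
$$
again with a factor $2^{-k}$ on the right in the symmetric case.

It remains to bound the tails. Since $v_i\in\mathcal E$ and $rB\subseteq\varepsilon\mathcal E$, we have
$$
z_i+D_i\subseteq(t_i+6\varepsilon)\mathcal E .
$$
A point of $Q$ outside $(t+6\varepsilon)\mathcal E$ must therefore belong to a piece with $t_i>t$. So
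$$
\mathbf P\big(X\notin(t+6\varepsilon)\mathcal E\big)\le\sum_{i:\,t_i>t}(1-t_i)^k\le e^{\varepsilon k}(1-t)^k .
$$
Now map $\mathcal E$ linearly to $B$, and rescale the image of $Q$ to the required volume. By (8), the scale factor is at most $e^{5\varepsilon}$. For large $k$ we have $e^{5\varepsilon}(t+6\varepsilon)\le t+12\varepsilon$ for all $t\in[0,1]$, and (6) follows. $\square$

Our main result follows by integrating the tail bound.

**Theorem 3.** *The supremum of $M(Q)^{1/k}$ over convex bodies in $\mathbf R^k$, and its value at a simplex, are both*
$$
\left(c_\star+\mathcal O(k^{-1/20})\right)\sqrt k .
$$
*The supremum over symmetric convex bodies, and the value at a cross-polytope, are both*
$$
\left(c_\star/2+\mathcal O(k^{-1/20})\right)\sqrt k .
$$

*Proof.* The lower bounds follow from Theorem 1 and (3), since $\sqrt{2\pi/e}/\sqrt{2e\beta}=c_\star$.

For the upper bounds, place $Q$ as in Theorem 2 and let $T=\max(\|X\|_2-\delta,0)$. Taking $t=1$ in (6) shows that $T\le1$ almost surely, so $\|X\|_2^2\le T^2+3\delta$. The definition of $\beta$ gives $(1-t)^k\le e^{-\beta kt^2}$, and therefore
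$$
\mathbf Ee^{\beta kT^2}=1+\int_0^12\beta kt\,e^{\beta kt^2}\,\mathbf P(T>t)\,dt\le1+\beta ke^{\delta k}.
$$
With the sampling density $f(x)=(\beta k/\pi)^{k/2}\exp(-\beta k\|x\|_2^2)$, we get
$$
M(Q)\le\frac{1}{|Q|}\,\mathbf E\frac1{f(X)}\le\frac1{|Q|}\left(\frac\pi{\beta k}\right)^{k/2}e^{\mathcal O(\delta k)} .
$$
Substitute $|Q|=1/k!$ or $|Q|=2^k/k!$, take $k$th roots, and apply Stirling's formula. $\square$

The volumes in Theorem 2 cannot be multiplied by $\kappa^k$ for any fixed $\kappa>1$. If they could, the calculation above would contradict Theorem 1.

## 5 Examples

**Bodies in the plane.** For $k=2$ we can identify exact maximizers.

**Theorem 4.** *Triangles maximize $M$ among planar convex bodies. Parallelograms maximize $M$ among the symmetric ones.*

*Proof.* For a continuous function $\varphi$, consider the sets
$$
Q_t=\{(x_1,x_2+t\varphi(x_1))\mid x\in Q\},
$$
which all have the same area. Every Gaussian density on the plane has the form
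$$
f(x)=\frac{ab}{2\pi}\exp\left(-\tfrac12(ax_1+m_1)^2-\tfrac12(bx_2+m_2x_1+m_3)^2\right),\qquad a,b>0 .
$$
With $\tau=bt$, a change of variables gives
$$
\int_{Q_t}\frac{dx}{f(x)}=\int_Q\frac{2\pi}{ab}\exp\left(\tfrac12(ax_1+m_1)^2+\tfrac12(bx_2+\tau\varphi(x_1)+m_2x_1+m_3)^2\right)dx .
$$
The integrand is log-convex in $(a,b,m_1,m_2,m_3,\tau)$, so the strict sublevel sets of the integral are convex. Their images under the continuous map $\tau/b$ are intervals. Thus $\{t\mid M(Q_t)<\gamma\}$ is an interval for every $\gamma$, and
$$
M(Q)\le\max\{M(Q_{t_-}),M(Q_{t_+})\}\quad\text{whenever }t_-<0<t_+ . \tag{9}
$$

Let $Q$ be a polygon with at least four vertices, and let $p_1,p_2,p_3$ be consecutive ones. Choose coordinates with $p_1,p_3$ on the line $x_1=0$ and $p_2$ in $x_1>0$. With $\varphi(x_1)=\max(x_1,0)$, the vertex $p_2$ slides parallel to the chord $p_1p_3$ and the other vertices stay fixed.

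The fixed edges at $p_1$ and $p_3$ are not parallel to this chord. So in each direction, the polygon stays convex until $p_2$ reaches the extension of one of them, at which point it loses a vertex. By (9) and induction, $M(Q)$ is at most its value at a triangle.

For a symmetric polygon with at least six vertices, put the center at $0$ and the chord on $x_1=d>0$. Take $\varphi(x_1)=\operatorname{sign}(x_1)\max(|x_1|-d,0)$. Now $p_2$ and $-p_2$ slide in opposite directions, and symmetry is preserved. Each step removes two vertices, so we end at a parallelogram.

Finally, $Q\subseteq Q'$ implies $M(Q)\le(|Q'|/|Q|)^2M(Q')$. Approximating a body from outside by polygons, symmetric if the body is, completes the proof. $\square$

**Numerical values.** For a centered ball or regular polytope, convexity of $V$ lets us average the natural parameter over the symmetry group. This leaves a problem in one variable,
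$$
M(Q)=\min_{b>0}\;\frac{(\pi/b)^{k/2}}{|Q|}\,\mathbf Ee^{b\|X\|_2^2}.
$$
Summing the power series in $b$ numerically gives the following values.

| $Q$ | disc | square | triangle | octahedron | cube in $\mathbf R^3$ |
|---|---|---|---|---|---|
| $M(Q)$ | 1.54 | 1.67 | 2.07 | 2.14 | 2.15 |

So $V^\star/I^2$ lies between about $0.54$ and $1.07$ for every planar convex body. For the quadrilateral of [18], uniform sampling from the unit square gives $5.25$. The last two entries indicate that the cross-polytope is not the exact symmetric maximizer when $k=3$.

## 6 Remarks, extensions, and variations

Work on adaptive importance sampling has largely taken the optimal variance as given and studied how to reach it [18, 16, 1]. In particular, $M(Q)$ is the constant $\rho^\star$ in the error bounds of Akyildiz and Míguez [1], for a uniform target and unrestricted Gaussian proposals. Sharp variance asymptotics are also known for particular samplers as an event becomes rare; see [11]. We know of no earlier determination of the worst case over convex bodies.

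The closest geometric result is Barthe's theorem on the outer volume ratio [3]. It is exact in every dimension, and its asymptotic form is the endpoint $t=1$ of Theorem 2. Paouris's deviation inequality [14], combined with the solution of the slicing problem by Klartag and Lehec [10], gives exponential tail bounds on the same scale, but with unspecified constants. Theorem 2 supplies the sharp exponent, which is what $c_\star$ depends on.

Two of our techniques have classical precedents. Concentration inequalities have been derived from the Brunn–Minkowski inequality before, for example in [2]. Sliding a vertex goes back to Mahler [12], and such movements were applied to random polytopes and isotropic constants in [5, 13]. In Theorem 4 the additional point is that the Gaussian must move with the body.

Our results extend to the Rényi divergence of order $\alpha>1$ from the uniform distribution on $Q$ to $f_\theta$, an objective suggested in [18]. The exponential of its optimal value is
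$$
M_\alpha(Q)=\inf_\theta\frac1{|Q|}\left(\mathbf Ef_\theta(X)^{1-\alpha}\right)^{1/(\alpha-1)},
$$
so $M_2=M$. They also extend to a larger sampling family. Define $M_{\rm ell}(Q)$ as we defined $M(Q)$, but over all densities $\psi(\|Ax+b\|_2)$ with $A$ invertible and $\psi$ nonincreasing. The following theorem is proved in the appendix.

**Theorem 5.** *Fix $\alpha>1$ and let $\alpha_\star=1+2s_\star=3.51\ldots$. Then*
$$
\sup_QM_\alpha(Q)^{1/k}=(\lambda_\alpha+o(1))\sqrt{2\pi k/e},\qquad
\sup_QM_{\rm ell}(Q)^{1/k}=(\tfrac14+o(1))\sqrt{2\pi k/e},
$$
*where*
$$
\lambda_\alpha=\begin{cases}\sqrt{(\alpha-1)/(2e\beta)}&\alpha\le\alpha_\star\\ (\alpha-1)\,\alpha^{-\alpha/(\alpha-1)}&\alpha\ge\alpha_\star.\end{cases}
$$
*The simplex attains both rates. For symmetric bodies the rates are halved, and the cross-polytope attains them.*

In particular, heavy-tailed elliptical proposals such as Student distributions do not remove the growth $k^{k/2}$. They can at best reduce the constant $0.416$ to $0.380$.

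The cross-entropy case $\alpha=1$ is different. There the optimal divergence is $\mathcal O(k)$ for every body, a statement equivalent to the slicing theorem [4, 10]. The assertion that the simplex has the largest isotropic constant is the $\alpha=1$ form of our question, and we neither use it nor prove it.

Our lower bounds concern the variance of importance sampling. Accuracy in probability can require far fewer samples [6], and Markov chain methods approximate volumes in polynomial time [7].

For $k\ge3$ we have not shown that the simplex is an exact maximizer of $M$. Theorem 3 gives this only up to a factor $\exp(\mathcal O(k^{19/20}))$, and we have not optimized that error. We conjecture that the simplex is a maximizer in every dimension.

## 7 Appendix

*Proof of Lemma 1.* The function $F$ is a Moreau envelope of the convex function $\|\cdot\|_Q^2$. It is therefore convex, and its gradient is $2/\rho^2$-Lipschitz, which gives (a). Homogeneity is immediate from the definition and implies $g(x)^Tx=F(x)$. By convexity,
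$$
F(y)\ge F(x)+2g(x)^T(y-x)=2g(x)^Ty-F(x),
$$
which gives (b).

The definition of $F$ shows that $Q\subseteq L\subseteq Q+\rho B$. Markov's inequality gives $\mathbf P(G\in2Q)\ge1/2$. For any vector $v$, the Cauchy–Schwarz inequality gives
$$
\mathbf P(G\in2Q)^2\le e^{\|v\|_2^2}\,\mathbf P(G+v\in2Q).
$$
Write $x\in L$ as $y+\varepsilon v$, with $y\in Q$ and $\|v\|_2^2\le\rho^2/\varepsilon^2=\varepsilon k$. Then
$$
\mathbf P\big(x+\varepsilon G\in(1+2\varepsilon)Q\big)\ge\mathbf P(G+v\in2Q)\ge\tfrac14e^{-\varepsilon k}.
$$
The integral of the left side over $x\in\mathbf R^k$ is $(1+2\varepsilon)^k|Q|$. Hence $|L|\le4e^{3\varepsilon k}|Q|\le e^{4\varepsilon k}|Q|$. $\square$

*Proof of Lemma 3.* John's theorem [9], applied to $\operatorname{conv}(W\cup-W)$, gives $m\le k(k+1)/2$ unit vectors $u_j\in W\cup-W$ and weights $c_j>0$ with $\sum_jc_ju_ju_j^T=\mathrm{Id}$. Changing signs, we may assume $u_j\in W$.

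For such a decomposition, Barthe's reverse Brascamp–Lieb inequality [3] states that every integrable $\psi\ge0$ on $\mathbf R$ satisfies
$$
\int^*\sup\Big\{\prod_j\psi(\xi_j)^{c_j}\;\Big|\;x=\sum_jc_j\xi_ju_j\Big\}\,dx\ge\Big(\int\psi\Big)^k,
$$
where $\int^*$ is the outer integral.

Take $\psi(\xi)=e^{-\xi}1_{\{\xi\ge0\}}$ and $H=\operatorname{conv}\{0,u_1,\ldots,u_m\}$. When all $\xi_j\ge0$ we have $\|x\|_H\le\sum_jc_j\xi_j$, so the integrand is at most $e^{-\|x\|_H}$. The integral of this function is $k!\,|H|$, and the first bound follows. For the second, take $\psi(\xi)=e^{-|\xi|}$ and $H=\operatorname{conv}\{\pm u_j\}$. $\square$

*Proof of Theorem 5.* We prove lower bounds in terms of $\operatorname{ovr}(Q)$ and upper bounds from (6). The symmetric case then follows from the same calculations, since (3) is halved and the volume in Theorem 2 is multiplied by $2^k$.

Put $q=\alpha-1$. In the proof of Theorem 1, define $a\ge0$ instead by $\mathbf E\exp(q\|X\|_2^2/2)=e^{ak}$. The $k$th root of the objective is then $\sqrt{2\pi}\,e^{a/q}/|Q|^{1/k}$, and $Q$ lies in a ball of radius $\sqrt{2k(a+s)/q}/t$. So this $k$th root is at least
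$$
\operatorname{ovr}(Q)\,t\,e^{a/q}\sqrt{\frac q{2e(a+s)}},\qquad t=1-e^{-s}.
$$
If $\alpha\le\alpha_\star$, take $s=s_\star\ge q/2$ and use $a+s\le se^{2a/q}$. If $\alpha\ge\alpha_\star$, take $s=\log\alpha$ and use $eu\le e^u$ with $u=2(a+s)/q$. Both choices give $M_\alpha(Q)^{1/k}\ge\lambda_\alpha\operatorname{ovr}(Q)$.

For the upper bound, place $Q$ as in Theorem 2 and take $f(x)\propto\exp(-bk\|x\|_2^2/q)$. Integrating (6) as in Theorem 3 gives
$$
M_\alpha(Q)^{1/k}\le(1+o(1))\sqrt{\frac{2\pi k}e}\,\sqrt{\frac q{2eb}}\;e^{a_b/q},
\qquad a_b=\max_{0\le t<1}\left(bt^2+\log(1-t)\right).
$$
If $\alpha\le\alpha_\star$, take $b=\beta$, so that $a_b=0$. If $\alpha\ge\alpha_\star$, take $b=\alpha^2/(2q)$. The function being maximized then increases exactly on $(1/\alpha,q/\alpha)$. Its value at $q/\alpha$ is $q/2-\log\alpha\ge0$, so this value is $a_b$. In both cases the constant is $\lambda_\alpha$.

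We turn to $M_{\rm ell}$. Choose coordinates in which $f(x)=\psi(\|x\|_2)$, and let $z\in Q$ maximize $R=\|z+\bar x\|_2/2$. Then $Q$ lies in a ball of radius $2R$.

Grünbaum's inequality [8] states that a halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. The body $(z+Q)/2\subseteq Q$ has a centroid of norm $R$. So at least $1/e$ of it lies where $\|x\|_2\ge R$, and there $f(x)\le\psi(R)\le1/|RB|$. Hence
$$
\frac1{|Q|^2}\int_Q\frac{dx}{f(x)}\ge\frac{2^{-k}|RB|}{e|Q|}\ge\frac1e\left(\frac{\operatorname{ovr}(Q)}4\right)^k .
$$

For the upper bound, place $Q$ as in Theorem 2 and take
$$
f(x)=\frac1Z\max(1+2\delta-\|x\|_2,0)^k,\qquad Z=(1+2\delta)^{2k}|B|\Big/\binom{2k}k .
$$
With $T$ as in the proof of Theorem 3, (6) gives
$$
\frac1Z\,\mathbf E\frac1{f(X)}\le\mathbf E(1+\delta-T)^{-k}
\le1+\int_0^1\frac{ke^{\delta k}(1-t)^k}{(1+\delta-t)^{k+1}}\,dt\le1+\frac{ke^{\delta k}}\delta .
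$$
So $M_{\rm ell}(Q)\le4^{-k}e^{o(k)}|B|/|Q|$, and Stirling's formula completes the proof. $\square$
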